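# A Converse to the Dimension Bound for Learning from Quantum Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a fixed distribution and at constant accuracy, the number of classical examples needed to learn a concept class is governed by its metric entropy $k$. Quantum examples sometimes do far better, as for parities. Sometimes they save only a constant factor, as for the hard instances of Arunachalam and de Wolf. Those instances have a special feature: exponentially many well-separated example states lie in a space of small dimension.

We prove that every hard class has an approximate version of this feature. Consider any concept class on a finite domain, and any distribution. If $k/\sigma$ quantum examples are necessary at constant accuracy, where $1\le\sigma=o(k)$, then $2^{\Omega(k/\sigma)}$ well-separated example states lie within any prescribed constant distance of one subspace of dimension
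$$2^{O(\sigma(\sigma+\log k))}.$$
Conversely, such a subspace gives a lower bound for every learner that tolerates slightly perturbed pure examples. For tolerant learners we thus obtain a geometric condition that is necessary and sufficient for learning from $k^{1-\Omega(1)}$ examples.

For agnostic learning, where the input is an arbitrary pure state, we prove a similar criterion in terms of low-dimensional projections of the class. There the true quantum advantage and the advantage permitted by dimension counting are almost quadratically related, up to a factor $\log k$ and constant factors in the accuracy.

The results hold for every finite class of pure states and do not depend on the ambient dimension. They concern sample complexity only, and they leave a polynomial gap in the size of the advantage.

## 1 Introduction

### 1.1 Sample complexity and metric entropy

Let $\mathcal C$ be a class of Boolean functions on $\{0,1\}^n$, and let $D$ be a distribution on $\{0,1\}^n$. A quantum example [BJ99] for $c\in\mathcal C$ is the state
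$$\psi_c=\sum_x\sqrt{D(x)}\,|x,c(x)\rangle .$$
Arunachalam and de Wolf [AdW18] proved that quantum examples save at most a constant factor when the learner must succeed under every $D$. For a fixed $D$ the picture changes. Under the uniform distribution, parities need about $n$ classical examples but only $O(1)$ quantum ones [BV97]. Arunachalam and de Wolf asked for further fixed-distribution improvements. We study the general form of their question: *for which pairs $(\mathcal C,D)$ do quantum examples help?*

We work with an arbitrary nonempty finite set $\mathcal K$ of unit vectors in $\mathbb C^d$, the main case being $\mathcal K=\{\psi_c:c\in\mathcal C\}$. Distances are measured up to a global phase:
$$\Delta(u,v)=\min_{|\zeta|=1}\|u-\zeta v\|.$$
For quantum examples, $\Delta(\psi_c,\psi_{c'})^2=2\Pr_{x\sim D}[c(x)\ne c'(x)]$.

An *$\varepsilon$-cover* of a finite set $S$ is a subset that comes within $\Delta$-distance $\varepsilon$ of every element of $S$. The *metric entropy* $H(S,\varepsilon)$ is the logarithm of the size of the smallest $\varepsilon$-cover, and is $0$ if $S$ is empty.

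The classical problem was solved by Benedek and Itai [BI91]. For constant $\varepsilon$, learning to within distance $\varepsilon$ takes between $\Omega(H(\mathcal K,2\varepsilon))$ and $O(H(\mathcal K,\varepsilon/2)+1)$ classical examples. So the question is when quantum learners can beat the metric entropy.

#### 1.1.1 The PAC setting

The learner receives copies of a pure state $\alpha$ with $\Delta(\alpha,\psi)\le\eta$ for some unknown $\psi\in\mathcal K$. It must output $\psi'\in\mathcal K$ with $\Delta(\psi',\psi)\le\varepsilon$. Let $Q_{\rm pac}(\varepsilon,\eta)$ be the least positive number of copies with which this can be done, with probability at least $2/3$, for all such $\alpha$ and $\psi$.

The case $\eta=0$ is ordinary quantum PAC learning under $D$. For $\eta>0$ we call the learner *tolerant*, since it copes with a small error in the preparation of its examples.

#### 1.1.2 The agnostic setting

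Here $\alpha$ is an arbitrary pure state. The learner must output $\psi\in\mathcal K$ with
$$|\langle\psi|\alpha\rangle|\ge\mathrm{opt}_{\mathcal K}(\alpha)-\varepsilon,\qquad\text{where }\ \mathrm{opt}_{\mathcal K}(\alpha)=\max_{\phi\in\mathcal K}|\langle\phi|\alpha\rangle| .$$
Let $Q_{\rm agn}(\varepsilon)$ be the least positive number of copies that gives success probability at least $2/3$ for every $\alpha$.

This is agnostic tomography [GIKL24] with pure inputs. If $\alpha$ is the quantum example of an arbitrary Boolean function, the requirement is that the output concept has error at most $\varepsilon$ above the best in $\mathcal C$.

### 1.2 Our results

A state in a known subspace of dimension $2^r$ carries at most $r$ bits per copy. A class is therefore hard if much of its entropy can be seen inside a small subspace. We measure this in two ways. Writing $P_W$ for the projector onto a subspace $W$, define
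$$\mathrm{Near}_r(\varepsilon,\eta)=\max_{\dim W\le2^r}H\big(\{\psi\in\mathcal K:\mathrm{dist}(\psi,W)\le\eta\},\varepsilon\big),$$
$$\mathrm{Proj}_r(\varepsilon)=\max_{\dim W\le2^r}H(P_W\mathcal K,\varepsilon).$$

Part (a) of each theorem below is the dimension bound. Part (b) is our main contribution. Throughout, $\mathrm{poly}$ denotes a fixed polynomial that does not depend on $\mathcal K$ or $d$.

**Theorem 1 (PAC).** *Let $0<\varepsilon\le1$, $0<\eta\le\varepsilon/10$ and $k\ge\max\{2,H(\mathcal K,\eta)\}$.*

*(a) For every $r\ge1$,*
$$Q_{\rm pac}(\varepsilon,\eta)\ge\frac{\mathrm{Near}_r(2\varepsilon,\eta/2)-1}{r}.$$

*(b) For every $s\ge1$, with $r=\mathrm{poly}(1/\eta)\,s(s+\log k)$,*
$$Q_{\rm pac}(\varepsilon,\eta)\le\mathrm{poly}(1/\eta)\Big(\frac ks+\mathrm{Near}_r(\varepsilon/2,8\eta)+1\Big).$$

**Theorem 2 (agnostic).** *Let $0<\varepsilon\le1$ and $k\ge\max\{2,H(\mathcal K,\varepsilon/40)\}$.*

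*(a) For every $r\ge1$,*
$$\mathrm{Proj}_r(\varepsilon)=O\Big(\frac{r\,Q_{\rm agn}(\varepsilon/10)+\log(2/\varepsilon)}{\varepsilon^2}\Big).$$

*(b) For every $s\ge1$, with $r=\mathrm{poly}(1/\varepsilon)\,s(s+\log k)$,*
$$Q_{\rm agn}(\varepsilon)\le\mathrm{poly}(1/\varepsilon)\Big(\frac ks+\mathrm{Proj}_r(\varepsilon/40)+1\Big).$$

Informally, a quantum learner can extract $s$ useful bits from each example until what remains to be learned fits into about $s(s+\log k)$ qubits. This needs no symmetry, no algebraic structure and no bound on pairwise overlaps.

The first consequence is an inverse theorem for the usual model with perfect examples.

**Corollary 3.** *Fix constants $\varepsilon,\eta$ as in Theorem 1, and let $k\ge\max\{2,H(\mathcal K,\eta)\}$. If $Q_{\rm pac}(\varepsilon,0)\ge k/\sigma$ for some $\sigma\ge1$, then*
$$\mathrm{Near}_r(\varepsilon/2,8\eta)\ge\Omega(k/\sigma)-1\qquad\text{for some }r=O(\sigma(\sigma+\log k)).$$

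The lower bounds of [AdW18] use $2^{\Omega(k)}$ codeword states in a space of dimension $O(k)$. By Corollary 3, *every* class that needs $\Omega(k)$ quantum examples contains $2^{\Omega(k)}$ separated states close to a space of dimension $k^{O(1)}$.

For tolerant and agnostic learners we get an equivalence.

**Corollary 4.** *Consider a sequence of classes and a parameter $k\to\infty$ such that $H(\mathcal K,\varepsilon)=O(k)$ for each fixed $\varepsilon>0$. The following are equivalent.*

1. *For every $\varepsilon>0$ there are $\eta,b>0$ with $Q_{\rm pac}(\varepsilon,\eta)=O(k^{1-b})$.*
2. *For every $\varepsilon>0$ there are $\eta,b>0$ with $\mathrm{Near}_{k^b}(\varepsilon,\eta)=O(k^{1-b})$.*

*The same equivalence holds with $Q_{\rm agn}(\varepsilon)$ in 1 and $\mathrm{Proj}_{k^b}(\varepsilon)$ in 2.*

When the metric entropy is $\Theta(k)$ at all small constant scales, this says exactly when these learners have a polynomial advantage over classical examples.

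Tolerance cannot be dropped from the lower bound. Given any class, append a different Hadamard codeword to each concept, on a new part of the domain of weight $\eta^2/4$. The examples stay within $\eta/2$ of their old span, yet $O(1/\eta^2)$ perfect examples now identify the concept.

In the agnostic setting the argument can be iterated. Let $L(\varepsilon)=1+\sup_{r\ge1}\mathrm{Proj}_r(\varepsilon)/r$ be the best dimension bound.

**Corollary 5.** *Fix a constant $0<\varepsilon\le1/10$ and a constant integer $J\ge1$. Put $\eta=\varepsilon/(40J)$ and $a=2^J/(2^{J+1}-1)$, and let $k\ge\max\{2,H(\mathcal K,\eta)\}$. Then*
$$\Omega\big(L(10\varepsilon)\big)\le Q_{\rm agn}(\varepsilon)\le O\big(k^{a}\,(L(\eta)\log k)^{1-a}\big).$$

The exponent $a$ tends to $1/2$ as $J$ grows. Thus, up to the change of scale, dimension counting permits an advantage of at most $k/L$, and an advantage of nearly $\sqrt{k/(L\log k)}$ is always achieved. We do not close this gap. For parities, for instance, $L=O(1)$ and the lower bound is the truth.

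#### 1.2.1 A localization argument

All our upper bounds come from one measurement. It uses about $k/s$ copies and outputs a subspace of dimension $2^{O(s(s+\log k))}$ that captures the part of $\alpha$ relevant to the class. The proof has three steps.

1. We convert about $t=k/s$ copies into $N=e^s\,\mathrm{poly}(t)$ very weak coherent states, each encoding one random coordinate of $\alpha$. We try to predict a *fresh* coordinate by an operator on these $N$ modes, chosen by ridge regression.
2. Suppose that being told the best concept would improve this prediction. Then each further mode reveals $\Omega(s)$ bits about that concept per unit of intensity. There are only $k$ bits to reveal, so for most $N$ the prediction already accounts for everything that the concept explains.
3. Dimming all modes by a factor $1-1/m$ typically changes the regression error by $O(1/m)$. We deduce that, given the outcome of a rotated Pretty Good Measurement, every prediction is approximately described by a vector with $O(s)$ photons. Such vectors span a space of dimension $N^{O(s)}$.

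### 1.3 Related work

By Holevo's theorem, quantum examples over $\{0,1\}^n$ save at most a factor $O(n)$ at constant accuracy; see Servedio and Gortler [SG04]. Fixed-distribution improvements are known for particular classes, including juntas [AS07], Fourier-sparse functions [ACL+21] and low-degree polynomials [ABDY23].

For $M$ arbitrary states with pairwise fidelity at most $F$, Harrow and Winter [HW12] identify the state from $O(1+\log M/\log(1/F))$ copies. Montanaro [Mon19] gave an explicit measurement for this, and also a bound in terms of the norm of the Gram matrix. These bounds can be as large as the metric entropy on classes that are easy to learn. Zhou and Leditzky [ZL26] estimate the sample complexity of state discrimination through mixing times, with applications to geometrically uniform ensembles.

Agnostic tomography has been studied for specific families [GIKL24, CGYZ25], and [ADGO25] treats phase states of Boolean classes. Classical shadows [HKP20] achieve the metric entropy for every class. We know of no earlier converse to the dimension bound for general classes.

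Several of our tools are borrowed. The Pretty Good Measurement is from [HW94], and the idea of rotating it by a random imaginary power comes from rotated Petz recovery maps [JRS+18]. Our formula for the entropy derivative is an instance of the resolvent representation of relative entropy, in the framework of Petz's quasi-entropies [Pet86]. The plan of getting low-dimensional structure from random sampling, at a polynomial loss, is inspired by the almost-periodicity method of Croot and Sisask [CS10] and Sanders [San12].

### 1.4 Organization

Section 2 collects preliminaries. Section 3 proves the lower bounds. Section 4 proves the localization theorem and derives the upper bounds and corollaries. Section 5 lists open questions.

## 2 Preliminaries

### 2.1 Notation

We write $\log$ for base 2 and $\ln$ for base $e$. Inner products are conjugate-linear in the first argument, and $\|\cdot\|$ is the Euclidean or operator norm. Powers and logarithms of a density operator are taken on its support. The von Neumann entropy is $S(\rho)=-\mathrm{Tr}\,\rho\ln\rho$.

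If a system is in state $\rho_C$ given a random variable $C$, its *Holevo information* about $C$ is $S(\mathbb E\rho_C)-\mathbb ES(\rho_C)$. This lies in $[0,k]$ when $C$ takes at most $2^k$ values.

### 2.2 Coherent states

A *mode* is a Hilbert space with orthonormal basis $e_0,e_1,\dots$, where $e_j$ is said to have $j$ photons. The coherent state with amplitude $w\in\mathbb C$ is
$$\theta(w)=e^{-|w|^2/2}\sum_j\frac{w^j}{\sqrt{j!}}\,e_j,\qquad\text{so that}\qquad\langle\theta(w)|\theta(w')\rangle=e^{\bar ww'-|w|^2/2-|w'|^2/2}.$$
Distinct coherent states are linearly independent, and $\|\theta(w)-e_0\|\le|w|$. For $w\in\mathbb C^N$ we write $\theta(w)=\bigotimes_i\theta(w_i)$.

Let $\mathsf D_w$ be the usual displacement unitary, which maps $\theta(0)$ to $\theta(w)$. For an integer $m\ge2$, let $\Pi_w$ project onto the image under $\mathsf D_w$ of the states with at most $m$ photons in total. Its rank is at most $(N+1)^m$.

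Let $U$ be the beam-splitter isometry
$$U\theta(w)=\theta\big(\sqrt{1-1/m}\,w\big)\otimes\theta\big(w/\sqrt m\big),$$
and let $E_w$ project the second factor onto $\theta(w/\sqrt m)$.

**Fact 6.** *For every vector $v$, we have $\|(1-\Pi_w)v\|^2\le2\|(1-E_w)Uv\|^2$.*

*Proof.* Since $U\mathsf D_w=(\mathsf D_{\sqrt{1-1/m}\,w}\otimes\mathsf D_{w/\sqrt m})U$, we may take $w=0$. Then $U^*E_0U$ multiplies each $j$-photon state by $(1-1/m)^j$, which is below $1/2$ for $j>m$. ∎

### 2.3 The rotated Pretty Good Measurement

An *ensemble* is a finite family of unit vectors $a_\beta$ with probabilities $q_\beta>0$. Let $\rho=\sum_\beta q_\beta a_\beta a_\beta^*$. For real $\tau$, put
$$\mu_y=\sqrt{q_y}\,\rho^{-1/2+i\tau}a_y .\tag{1}$$
The operators $\mu_y\mu_y^*$ sum to the projector onto the support of $\rho$. They therefore form a measurement, which on input $a_\beta$ returns $y$ with probability $|\langle\mu_y|a_\beta\rangle|^2$. For $\tau=0$ this is the Pretty Good Measurement.

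### 2.4 Known results and required claims

**Fact 7 ([HKP20]).** *Given unit vectors $\psi_1,\dots,\psi_M$, one can estimate all $|\langle\psi_i|\alpha\rangle|^2$ to within $\delta$, with probability $0.95$, from $O(\log(2M)/\delta^2)$ copies of $\alpha$. In particular, $\mathrm{poly}(1/\delta)\log(2M)$ copies suffice to find, with that probability, an $i$ that maximizes $|\langle\psi_i|\alpha\rangle|$ up to $\delta$.*

**Fact 8.** *Suppose that for every finitely supported distribution on the allowed inputs, some $T$-copy measurement with outcomes in $\mathcal K$ succeeds with probability at least $2/3$. Then a single $T$-copy measurement does so on every allowed input.*

*Proof.* The measurements form a compact convex set, and the success probability is bilinear in the measurement and the distribution. The minimax theorem handles each finite set of inputs. Compactness then handles all inputs together. ∎

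We also use the Fourier pair
$$\int_{\mathbb R}\frac{e^{i\tau v}\,dv}{2\cosh(v/2)}=\frac{\pi}{\cosh\pi\tau},\qquad\int_{\mathbb R}\frac{e^{i\tau v}\,d\tau}{2\cosh\pi\tau}=\frac1{2\cosh(v/2)} .\tag{2}$$

## 3 Lower bounds by dimension counting

### 3.1 Lower bound for PAC learning

*Proof of Theorem 1(a).* Let $W$ attain $\mathrm{Near}_r(2\varepsilon,\eta/2)$, which we may assume is positive. Among the members of $\mathcal K$ within $\eta/2$ of $W$, choose a maximal set $\psi_1,\dots,\psi_M$ with pairwise distances above $2\varepsilon$. It is a $2\varepsilon$-cover of those members, so $\log M\ge\mathrm{Near}_r(2\varepsilon,\eta/2)$.

The unit vector $\alpha_i=P_W\psi_i/\|P_W\psi_i\|$ is within $\eta$ of $\psi_i$. A learner with $T$ copies therefore recovers $i$ from $\alpha_i^{\otimes T}$ with probability at least $2/3$. All these states lie in $W^{\otimes T}$, so their success probabilities sum to at most $2^{rT}$. Hence $\log M\le rT+1$. ∎

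### 3.2 Lower bound for agnostic learning

*Proof of Theorem 2(a).* Let $\delta=\varepsilon/10$ and $T=Q_{\rm agn}(\delta)$, and let $1\le\dim W\le2^r$.

Run the learner on the maximally mixed state of $W^{\otimes T}$. For each unit vector $\alpha\in W$, this state dominates $2^{-rT}(\alpha\alpha^*)^{\otimes T}$. So the output is correct for $\alpha$ with probability at least $\frac23 2^{-rT}$.

The unit sphere of $W$ has a $\delta$-net of size at most $(3/\delta)^{2\dim W}$. By independent repetition and a union bound, some list $\mathcal L\subseteq\mathcal K$ with $\log|\mathcal L|=O(rT+\log(1/\delta))$ contains a correct output for every net point. Thus
$$\mathrm{opt}_{\mathcal L}(\alpha)\ge\mathrm{opt}_{\mathcal K}(\alpha)-3\delta\qquad\text{for all unit }\alpha\in W.$$
By the separating hyperplane theorem, every point of $P_W\mathcal K$ is within $3\delta$ of the convex hull of $\{\zeta P_W\psi:\psi\in\mathcal L,\ |\zeta|=1\}$.

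We finish with Maurey's sampling argument. A convex combination of vectors of norm at most 1 is within $\delta$ of an average of $j=\lceil\delta^{-2}\rceil$ of them, because a random such average has mean squared error at most $1/j$. Rounding the phases to $\lceil\pi/\delta\rceil$-th roots of unity costs another $\delta$.

So $P_W\mathcal K$ is covered by $(|\mathcal L|\lceil\pi/\delta\rceil)^j$ balls of radius $5\delta$. Choosing one point of $P_W\mathcal K$ from each ball that meets it gives an $\varepsilon$-cover of the claimed size. ∎

## 4 Upper bounds by localization

The core of both upper bounds is the following theorem.

**Theorem 9 (localization).** *Let $0<\eta\le1/2$, $s\ge1$ and $k\ge2$. Let $\alpha$ be a finitely supported random unit vector in $\mathbb C^d$, and let $c$ map unit vectors into a set of size at most $2^k$.*

*There are a random phase $\zeta$ and a random variable $Y$, jointly distributed with $\alpha$, and subspaces $W_Y$ with*
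$$\log\dim W_Y\le\mathrm{poly}(1/\eta)\,s(s+\log k),$$
*such that the following hold.*

*(a) Some measurement on $\mathrm{poly}(1/\eta)(k/s+1)$ copies of $\alpha$ has an outcome whose joint distribution with $\alpha$ is within total variation distance $\eta$ of that of $(\alpha,Y)$.*

*(b) With $\beta=\zeta\alpha$, $C=c(\beta)$ and $\bar\beta=\mathbb E[\beta\mid C,Y]$,*
$$\mathbb E\,\mathrm{dist}(\bar\beta,W_Y)^2\le\eta^2 .$$

Sections 4.1–4.3 prove four lemmas, and Section 4.4 combines them.

### 4.1 Ridge regression with operators

Fix an ensemble $a=a_\beta$ and a complex *target* $z=z(\beta)$ with $|z|\le B$, where $B\ge1$. For $u\in\mathbb R$ and a bounded operator $Z$, define
$$F_u(Z)=\mathbb E\|Za-za\|^2+e^{-u}\,\mathbb E\|Z^*a\|^2,\qquad V_u=\inf_ZF_u(Z).$$
Taking $Z=0$ shows that $0\le V_u\le\mathbb E|z|^2$.

Let $\Lambda$ map the basis vector $|\beta\rangle$ to $\sqrt{q_\beta}\,a_\beta$. Then $\rho=\Lambda\Lambda^*$, and $\gamma=\Lambda^*\Lambda$ is the weighted Gram matrix. Write the polar decomposition as $\Lambda=X\gamma^{1/2}$. Put $O=\mathrm{diag}(z(\beta))$ and $M=XOX^*$. Then $\|M\|\le B$ and $\mathbb E[z\,aa^*]=\rho^{1/2}M\rho^{1/2}$.

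We take matrix entries in an eigenbasis of $\rho$ on its support, with eigenvalues $\rho_j$, and write $\omega_{jl}=\ln(\rho_j/\rho_l)$. Since $M$ is a compression of the normal matrix $O$,
$$\sum_{j,l}\rho_j|M_{jl}|^2\le\mathbb E|z|^2,\qquad\sum_{j,l}\rho_l|M_{jl}|^2\le\mathbb E|z|^2.\tag{3}$$
Both are equalities if $O$ and $O^*$ preserve the support of $\gamma$.

**Lemma 10.** *Let $Z_u$ be the operator on the support of $\rho$, extended by zero, with entries*
$$(Z_u)_{jl}=\frac{e^{u/2}M_{jl}}{2\cosh((\omega_{jl}-u)/2)} .\tag{4}$$
*Then $\|Z_u\|\le Be^{u/2}/2$. For every bounded $Z$,*
$$F_u(Z)=V_u+\mathbb E\|(Z-Z_u)a\|^2+e^{-u}\,\mathbb E\|(Z-Z_u)^*a\|^2,\tag{5}$$
*and*
$$V_u=\mathbb E|z|^2-\sum_{j,l}\frac{\rho_j|M_{jl}|^2}{1+e^{\omega_{jl}-u}} .\tag{6}$$

*Proof.* Expanding the norms gives
$$F_u(Z)=\mathbb E|z|^2-2\,\mathrm{Re}\,\mathrm{Tr}(Z^*\rho^{1/2}M\rho^{1/2})+\mathrm{Tr}\,Z^*(Z\rho+e^{-u}\rho Z).$$
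The operator (4) solves $Z\rho+e^{-u}\rho Z=\rho^{1/2}M\rho^{1/2}$. Completing the square gives (5) and (6).

By (2),
$$Z_u=e^{u/2}\int_{\mathbb R}e^{-i\tau u}\rho^{i\tau}M\rho^{-i\tau}\,\frac{d\tau}{2\cosh\pi\tau}.$$
The weight integrates to $1/2$, which gives the norm bound. ∎

### 4.2 What a label adds to the prediction

Let $C$ be a function of $\beta$, which we call the *label*. Let $V_u^C$ be the minimum of $F_u$ when $Z$ may depend on $C$. Equivalently, $V_u^C$ is the average over $C$ of the minimum for the conditional ensemble. Clearly $V_u^C\le V_u$. Define
$$\Gamma=\frac1s\int_0^s(V_u-V_u^C)\,du,\qquad\bar Z=\frac1s\int_0^sZ_u\,du .$$

We first show that if $\Gamma$ is large, then one more weak mode reveals a lot about $C$.

**Lemma 11.** *Let $\chi(x)$ be the Holevo information about $C$ in the state $a\otimes\theta(\sqrt x\,z)$. If $0<p\le e^{-s}B^{-6}$, then*
$$\chi(p)-\chi(0)\ge p\,(s\Gamma-8).$$

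*Proof.* Let $\gamma_x$, $V_u(x)$ and $V_u^C(x)$ refer to the ensemble $a\otimes\theta(\sqrt x\,z)$, with the same target $z$. The overlap formula for coherent states gives
$$\frac{d\gamma_x}{dx}=O^*\gamma_xO-\tfrac12\big(O^*O\gamma_x+\gamma_xO^*O\big).$$

Let $x>0$. By linear independence of coherent states, a vector $v$ lies in $\ker\gamma_x$ exactly when $\sum_{\beta:z(\beta)=w}v_\beta\sqrt{q_\beta}\,a_\beta=0$ for every $w$. So the support of $\gamma_x$ is the same for all $x>0$, and it is preserved by $O$ and $O^*$.

Hence $S(\gamma_x)$ is differentiable for $x>0$, and (3) holds with equality. Taking $\rho_j$, $M$ and $\omega_{jl}$ for the ensemble at $x$,
$$\frac{d}{dx}S(\gamma_x)=-\mathrm{Tr}\Big(\frac{d\gamma_x}{dx}\ln\gamma_x\Big)=\sum_{j,l}\rho_j|M_{jl}|^2\,\omega_{jl}.$$
Equation (6) becomes $V_u(x)=\sum_{j,l}\rho_j|M_{jl}|^2/(1+e^{u-\omega_{jl}})$. Since
$$\omega=\int_{\mathbb R}\Big(\frac1{1+e^{u-\omega}}-\frac1{1+e^u}\Big)du,$$
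we obtain
$$\frac d{dx}S(\gamma_x)=\int_{\mathbb R}\Big(V_u(x)-\frac{\mathbb E|z|^2}{1+e^u}\Big)du .$$

The average state of an ensemble has the same nonzero spectrum as its weighted Gram matrix. Subtracting the same identity for the conditional ensembles therefore gives
$$\chi'(x)=\int_{\mathbb R}\big(V_u(x)-V_u^C(x)\big)du\ \ge\int_0^s\big(V_u(x)-V_u^C(x)\big)du,\tag{7}$$
because the integrand is nonnegative.

It remains to remove the extra mode. An operator may ignore it, so $V_u^C(x)\le V_u^C$.

Next let $u\ge0$ and $x\le p$, and let $Z$ be the minimizer (4) for $V_u(x)$. Replacing $\theta(\sqrt x\,z)$ by $e_0$ moves each state by at most $\sqrt p\,B$. By the triangle inequality and Lemma 10, this changes $\sqrt{F_u(Z)}$ by at most
$$\sqrt p\,B\,\big(\|Z\|+B+e^{-u/2}\|Z\|\big)\le2\sqrt p\,B^2e^{u/2}.$$
The ensemble $a\otimes e_0$ has minimum $V_u$. Both minima are at most $B^2$, so
$$V_u-V_u(x)\le4\sqrt p\,B^3e^{u/2}\le4e^{(u-s)/2}.$$
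Substituting into (7) gives $\chi'(x)\ge s\Gamma-8$ on $(0,p]$. Since $\chi$ is continuous at $0$, the lemma follows. ∎

If instead $\Gamma$ is small, then $\bar Z$ reproduces the correlation of $z$ with any function of the label and a measurement outcome.

**Lemma 12.** *Let $y$ be the outcome of the measurement (1) on $a$. For every function $\varphi=\varphi(C,y)$ with $\mathbb E|\varphi|^2\le1$,*
$$\Big|\mathbb E[\bar\varphi z]-\mathbb E_\beta\sum_y\overline{\varphi(C,y)}\,\langle a|\mu_y\rangle\langle\mu_y|\bar Za\rangle\Big|\le\sqrt{2\Gamma}+\frac2s\sqrt{\mathbb E|z|^2}.$$

*Proof.* Put $A_C=\sum_y\varphi(C,y)\mu_y\mu_y^*$. The left side equals $|\mathbb E\langle A_Ca|(\bar Z-z)a\rangle|$. The map $(x_y)\mapsto\sum_yx_y\mu_y$ is a contraction, so $\mathbb E\|A_Ca\|^2\le1$ and $\mathbb E\|A_C^*a\|^2\le1$.

Fix $u\ge0$ and let
$$b_u=\mathbb E\langle A_Ca|(Z_u-z)a\rangle+e^{-u}\,\mathbb E\langle A_C^*a|Z_u^*a\rangle .$$
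For real $\lambda$, the operator $Z_u+\lambda A_C$ is admissible for $V_u^C$. Therefore
$$V_u^C\le V_u+2\lambda\,\mathrm{Re}\,b_u+2\lambda^2 .$$
Optimizing over $\lambda$ gives $|\mathrm{Re}\,b_u|\le\sqrt{2(V_u-V_u^C)}$.

The second term of $b_u$ has modulus at most $e^{-u/2}\sqrt{V_u}$, by Cauchy–Schwarz. We may multiply $\varphi$ by any phase, so
$$|\mathbb E\langle A_Ca|(Z_u-z)a\rangle|\le\sqrt{2(V_u-V_u^C)}+e^{-u/2}\sqrt{\mathbb E|z|^2}.$$
Now average over $u\in[0,s]$ and use concavity of the square root. ∎

### 4.3 Predictions involve few photons

Suppose now that $a_\beta=\theta(w_\beta)$ for vectors $w_\beta\in\mathbb C^N$. Write $\Pi_y$ and $E_y$ for $\Pi_{w_y}$ and $E_{w_y}$. Let $V'_u$ be the minimum for the dimmed ensemble $\theta(\sqrt{1-1/m}\,w_\beta)$, with the same target. Define
$$R_\tau=\rho^{1/2-i\tau}\bar Z^*\rho^{-1/2+i\tau},\qquad\text{so that}\qquad\bar Z^*\mu_y=\sqrt{q_y}\,\rho^{-1/2+i\tau}R_\tau a_y .\tag{8}$$

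**Lemma 13.** *For $\tau$ uniform in $[-1,1]$,*
$$\mathbb E_\tau\sum_yq_y\|(1-\Pi_y)R_\tau a_y\|^2=O\Big(\frac{\mathbb E|z|^2}{s^2}+\int_{-s}^s(V'_u-V_u)\,du\Big).$$

*Proof.* We first treat a single operator $Z_u^*$, and then approximate $R_\tau$ by a combination of these operators.

The ensemble $Ua$ has minimum $V_u$ and minimizer $UZ_uU^*$. Let $Z'_u$ be the minimizer for the dimmed ensemble. Then $Z'_u\otimes1$ has value $V'_u$ on the ensemble $Ua$, so (5) gives
$$e^{-u}\sum_yq_y\|UZ_u^*a_y-(Z'_u\otimes1)^*Ua_y\|^2\le V'_u-V_u .$$
The operator $1-E_y$ annihilates $(Z'_u\otimes1)^*Ua_y$. By Fact 6,
$$e^{-u}\sum_yq_y\|(1-\Pi_y)Z_u^*a_y\|^2\le2(V'_u-V_u).\tag{9}$$

Let $\kappa(u)=\max\{0,1-|u|/s\}$, and define
$$G_\tau=\frac{\cosh\pi\tau}{\pi}\int_{-s}^s\kappa(u)\,e^{i\tau u}e^{-u/2}Z_u^*\,du .$$
The prefactor is bounded for $|\tau|\le1$. Plancherel's theorem for vector-valued functions, followed by (9), gives
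$$\mathbb E_\tau\sum_yq_y\|(1-\Pi_y)G_\tau a_y\|^2=O\Big(\int_{-s}^s(V'_u-V_u)\,du\Big).\tag{10}$$

It remains to compare $G_\tau$ with $R_\tau$. Write $\omega=\omega_{jl}$. The function $\kappa$ is $(1/s)$-Lipschitz and $\int|v|/\cosh(v/2)\,dv$ is finite. So (4) and (2) give
$$(G_\tau)_{lj}=\overline{M_{jl}}\;e^{i\tau\omega}\big(\kappa(\omega)+O(1/s)\big).$$
Also by (4),
$$(R_\tau)_{lj}=\overline{M_{jl}}\;e^{i\tau\omega}\cdot\frac1s\int_0^s\frac{du}{1+e^{\omega-u}} .$$
The last integrand differs from the indicator of $u>\omega$ by at most $e^{-|u-\omega|}$. The average of that indicator over $[0,s]$ equals $\kappa(\omega)$ if $\omega\ge0$, and equals $1$ if $\omega<0$. Therefore
$$|(R_\tau-G_\tau)_{lj}|^2=O\big(|M_{jl}|^2(1+\omega^2\,1_{[\omega<0]})/s^2\big).$$
For $\omega<0$ we have $\rho_j\omega^2=\rho_le^\omega\omega^2\le\rho_l$. Using both parts of (3),
$$\sum_yq_y\|(R_\tau-G_\tau)a_y\|^2=\sum_{j,l}\rho_j|(R_\tau-G_\tau)_{lj}|^2=O(\mathbb E|z|^2/s^2).$$
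Together with (10), this proves the lemma. ∎

### 4.4 Proof of the localization theorem

**Parameters.** Let $K$ be a large absolute constant. The constants hidden below do not depend on $K$. We may assume $s\ge K/\eta^2$, since raising $s$ to this value only changes the polynomial in the dimension bound. Set
$$t=\Big\lceil\frac{Kk}{\eta^2s}\Big\rceil,\quad m=\Big\lceil\frac{Ks}{\eta^2}\Big\rceil,\quad B=\frac{\sqrt{Kt}}\eta,\quad p_0=e^{-s}B^{-6},\quad N_0=\Big\lceil\frac t{p_0}\Big\rceil .$$

Choose the following uniformly, independently of each other and of $\alpha$:

- $p$ from $\{p_0(1-1/m)^j:0\le j<m\}$;
- $N$ from $\{N_0,\dots,2N_0-1\}$;
- $\tau$ from $[-1,1]$;
- $\zeta$ from the $2N_0$-th roots of unity.

Then $pN_0\ge t/e$ and $pN\le4t$. Put $\beta=\zeta\alpha$.

Let $g$ be uniform in $\{\pm1\}^d$, and let $L^2$ be the space of functions of $g$ with the mean-square norm. The map $\Phi:\mathbb C^d\to L^2$ given by $(\Phi v)(g)=\langle g|v\rangle$ is an isometry. Define the truncated coordinate
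$$z_g(\beta)=\langle g|\beta\rangle\,1_{[|\langle g|\beta\rangle|\le B]},$$
and let $z(\beta)\in L^2$ denote the function $g\mapsto z_g(\beta)$. Since $\mathbb E_g|\langle g|\beta\rangle|^4\le3$,
$$\|z(\beta)-\Phi\beta\|^2\le3/B^2.\tag{11}$$

**The experiment.** Draw independent $g_1,\dots,g_N$, and let
$$a_\beta=\bigotimes_{i=1}^N\theta\big(\sqrt p\,z_{g_i}(\beta)\big).$$
Apply the measurement (1), with $q$ the distribution of $\beta$, and call the outcome $y$. Put $Y=(p,N,g_1,\dots,g_N,\tau,y)$.

**Proof of (a).** Fix $p$ and $N$. Let $\Theta_\beta$ be the function $g\mapsto\theta(\sqrt p\,z_g(\beta))$, viewed as a unit vector in the tensor product of $L^2$ and one mode. Measuring the $g$-registers of $\Theta_\beta^{\otimes N}$ produces uniform $g_1,\dots,g_N$ and leaves $a_\beta$. So it suffices to prepare $\Theta_\beta^{\otimes N}$, averaged over $\zeta$, to within trace distance $\eta$.

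Consider the unit vector
$$\tilde\Theta_\beta=\sqrt{1-p}\;\mathbf 1\otimes e_0+\sqrt p\;\Phi\beta\otimes e_1,$$
where $\mathbf 1$ is the constant function. For $|w|\le1$ we have $\theta(w)=e_0+we_1+O(|w|^2)$. With the fourth-moment bound and (11), this gives
$$\|\Theta_\beta-\tilde\Theta_\beta\|^2=O(p^2+p/B^2)=O(p/B^2).$$
The $N$-th tensor powers are therefore at trace distance $O(\sqrt t/B)$, which is at most $\eta/2$ for large $K$.

Grouping terms by photon number,
$$\tilde\Theta_\beta^{\otimes N}=\sum_{j=0}^N\sqrt{\tbinom Njp^j(1-p)^{N-j}}\;\zeta^j\,I_j\alpha^{\otimes j},$$
where $I_j$ is a fixed isometry on the symmetric subspace of $j$ copies. Averaging over $\zeta$ removes all cross terms, because $N<2N_0$.

To prepare the resulting mixture, draw $j$ from the binomial distribution and apply $I_j$ to $j$ copies of $\alpha$. By Markov's inequality, $j\le8t/\eta$ except with probability $\eta/2$. This proves (a).

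**Proof of (b).** For now, fix $p,N,g_1,\dots,g_N$ and $\tau$. For each $g$, apply Sections 4.1–4.3 to the ensemble $a_\beta$, the target $z_g$ and the label $C=c(\beta)$. This gives $\Gamma_g$, $R_{\tau,g}$, $V_{u,g}$ and $V'_{u,g}$. Put
$$h_{g,y}=\Pi_yR_{\tau,g}a_y,\qquad\delta_{g,y}=(1-\Pi_y)R_{\tau,g}a_y .$$
For pairs $(\beta,y)$ of positive probability, define the prediction
$$\hat z_g(\beta,y)=\frac{\sqrt{q_y}\,\langle\rho^{-1/2+i\tau}h_{g,y}|a_\beta\rangle}{\langle\mu_y|a_\beta\rangle}.$$

In this expression only $h_{g,y}$ depends on $g$, and the projector $\Pi_y$ does not. So the function $\hat z(\beta,y):g\mapsto\hat z_g(\beta,y)$ lies in the subspace
$$\tilde W_Y=\{\,g\mapsto\langle h_{g,y}|\xi\rangle\ :\ \xi\in\mathrm{range}\,\Pi_y\}\subseteq L^2,$$
which does not depend on $\beta$. Define $W_Y=\Phi^*\tilde W_Y$. Then
$$\log\dim W_Y\le m\log(N+1)\le\mathrm{poly}(1/\eta)\,s(s+\log k).$$

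Let $\mathbb E|\varphi(C,y)|^2\le1$. By (8) and Cauchy–Schwarz, $\mathbb E[\bar\varphi\hat z_g]$ differs from the second term in Lemma 12 by at most
$$\Big(\sum_yq_y\,\mathbb E_\beta\big|\langle\rho^{-1/2+i\tau}\delta_{g,y}|a_\beta\rangle\big|^2\Big)^{1/2}\le\Big(\sum_yq_y\|\delta_{g,y}\|^2\Big)^{1/2}.$$
Applying Lemma 12 and taking the supremum over $\varphi$, we get
$$\mathbb E\big|\mathbb E[z_g-\hat z_g\mid C,y]\big|^2=O\Big(\Gamma_g+\frac{\mathbb E|z_g|^2}{s^2}+\sum_yq_y\|\delta_{g,y}\|^2\Big).\tag{12}$$

We now average (12) over $g$ and over the choices that we fixed. The average of $\mathbb E|z_g|^2$ is at most 1. Each of the other two terms is handled by a telescoping sum.

*The first term.* Fix $p$. Let $\chi_N\in[0,k]$ be the Holevo information about $C$ in $N$ modes, averaged over $g_1,\dots,g_N$. The extra mode in Lemma 11 is distributed exactly like mode $N+1$. Hence the average of $s\Gamma_g$, for given $p$ and $N$, is at most $8+(\chi_{N+1}-\chi_N)/p$. Averaging over $N$ and using $pN_0\ge t/e$,
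$$\mathbb E\,\Gamma_g\le\frac8s+\frac{ek}{st}.$$

*The last term.* The value of $V'_{u,g}$ at intensity $p$ is the value of $V_{u,g}$ at intensity $p(1-1/m)$. So the average of $V'_{u,g}-V_{u,g}$ over the $m$ values of $p$ is at most $\mathbb E|z_g|^2/m$. By Lemma 13, the last term of (12) has average $O(1/s^2+s/m)$.

Finally, $\mathbb E[\hat z\mid C,Y]$ lies in $\tilde W_Y$, and $\Phi^*$ is a contraction with $\Phi^*\Phi=1$. Using (11),
$$\mathbb E\,\mathrm{dist}(\bar\beta,W_Y)^2\le\mathbb E\big\|\mathbb E[\Phi\beta-\hat z\mid C,Y]\big\|^2=O\Big(\frac1{B^2}+\frac1s+\frac k{st}+\frac sm\Big)=O\Big(\frac{\eta^2}K\Big).$$
This is at most $\eta^2$ for large $K$. ∎

### 4.5 Upper bound for PAC learning

For $\mathcal L\subseteq\mathcal K$, let $\mathcal L^\circ$ be the set of multiples of its members by $\lceil\pi/\eta\rceil$-th roots of unity. Every phase is within $\eta$ of such a root. Passing from $\mathcal L$ to $\mathcal L^\circ$ adds $O(\log(1/\eta))$ to the logarithm of the size, which the polynomial factors absorb.

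*Proof of Theorem 1(b).* We construct a learner that outputs $\psi'$ with $\Delta(\psi',\alpha)\le\varepsilon/2+4\eta$ whenever $\alpha$ is within $\eta$ of $\mathcal K$. This suffices, because $\varepsilon/2+5\eta\le\varepsilon$. By Fact 8 we may assume that $\alpha$ has a known, finitely supported distribution.

Let $\mathcal N$ be an $\eta$-cover of $\mathcal K$ of size at most $2^k$. Let $c(\beta)$ be a point of $\mathcal N^\circ$ nearest to $\beta$, and apply Theorem 9. We always have $\|\beta-C\|\le3\eta$, and hence $\|\bar\beta-C\|\le3\eta$.

By Markov's inequality, $\mathrm{dist}(\bar\beta,W_Y)\le5\eta$ except with probability $1/25$. In that event the set
$$S_Y=\{\psi\in\mathcal K:\mathrm{dist}(\psi,W_Y)\le8\eta\}$$
contains a state within $3\eta$ of $\alpha$, namely $C$ up to a phase. This conclusion involves only $\alpha$ and $Y$. So for the measurement of Theorem 9(a) it fails with probability at most $1/25+\eta$.

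The learner performs that measurement and takes a smallest $(\varepsilon/2)$-cover of $S_Y$. The logarithm of its size is at most $\mathrm{Near}_r(\varepsilon/2,8\eta)$. Outside the failure event, the cover contains a state within $\varepsilon/2+3\eta$ of $\alpha$.

The learner then uses Fact 7 to maximize the overlap over the cover up to $\eta^2/2$. For unit vectors $\Delta(\psi,\alpha)^2=2-2|\langle\psi|\alpha\rangle|$, so the output is within $\varepsilon/2+4\eta$ of $\alpha$. The total failure probability is at most $1/25+\eta+1/20<1/3$. ∎

### 4.6 Upper bound for agnostic learning

We first show how to shorten a list of candidates.

**Lemma 14.** *Let $\eta,s,k$ and $\alpha$ be as in Theorem 9, and let $\mathcal L\subseteq\mathcal K$ be nonempty and of size at most $2^k$. From $\mathrm{poly}(1/\eta)(k/s+1)$ copies of $\alpha$ one can produce a list $\mathcal L'\subseteq\mathcal K$ such that*
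$$\log|\mathcal L'|\le\mathrm{Proj}_r(\eta)\qquad\text{and}\qquad\mathbb E\,\mathrm{opt}_{\mathcal L'}(\alpha)\ge\mathbb E\,\mathrm{opt}_{\mathcal L}(\alpha)-5\eta,$$
*where $r=\mathrm{poly}(1/\eta)\,s(s+\log k)$.*

*Proof.* Let $c(\beta)$ maximize $\mathrm{Re}\langle v|\beta\rangle$ over $v\in\mathcal L^\circ$. Then $\mathrm{Re}\langle C|\beta\rangle\ge\mathrm{opt}_{\mathcal L}(\alpha)-\eta$. Apply Theorem 9, and let $\mathcal L'$ be a smallest list whose projections form an $\eta$-cover of $P_{W_Y}\mathcal K$.

Some phase multiple $C'$ of a member of $\mathcal L'$ satisfies $\|P_{W_Y}(C-C')\|\le\eta$. We choose $C'$ as a function of $(C,Y)$. Conditioning on $(C,Y)$,
$$\mathbb E\,\mathrm{Re}\langle C-C'|\beta\rangle=\mathbb E\,\mathrm{Re}\langle C-C'|\bar\beta\rangle\le\eta+2\,\mathbb E\,\mathrm{dist}(\bar\beta,W_Y)\le3\eta .$$
So $\mathbb E\,\mathrm{opt}_{\mathcal L'}(\alpha)\ge\mathbb E\,\mathrm{opt}_{\mathcal L}(\alpha)-4\eta$.

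The quantity $\mathrm{opt}_{\mathcal L'}(\alpha)$ is a function of $(\alpha,Y)$ with values in $[0,1]$. Using the measurement of Theorem 9(a) therefore costs at most another $\eta$. ∎

*Proof of Theorem 2(b).* We describe a learner with $J$ rounds and $\eta=\varepsilon/(40J)$. The theorem is the case $J=1$. By Fact 8 we may fix a finitely supported distribution of $\alpha$.

Start from a smallest $\eta$-cover $\mathcal L_0$ of $\mathcal K$. In round $j$, obtain $\mathcal L_j$ by applying Lemma 14 to $\mathcal L_{j-1}$. Each round uses fresh copies, and the distribution of $\alpha$ conditioned on the earlier outcomes.

The nonnegative variable $\mathrm{opt}_{\mathcal K}(\alpha)-\mathrm{opt}_{\mathcal L_J}(\alpha)$ has mean at most $(5J+1)\eta\le6J\eta$. So it is at most $36J\eta$ with probability at least $5/6$.

Finally, use Fact 7 to maximize the overlap over $\mathcal L_J$ up to $\eta$. The total loss is at most $37J\eta\le\varepsilon$, except with probability $1/6+1/20<1/3$. For $J=1$ the number of copies is as claimed. ∎

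### 4.7 Proofs of the corollaries

*Proof of Corollary 3.* Let $K\ge1$ be the constant prefactor in Theorem 1(b), and take $s=2K\sigma$. Then
$$\frac k\sigma\le Q_{\rm pac}(\varepsilon,0)\le Q_{\rm pac}(\varepsilon,\eta)\le\frac k{2\sigma}+K\big(\mathrm{Near}_r(\varepsilon/2,8\eta)+1\big),$$
and the claim follows by rearranging. ∎

*Proof of Corollary 4.* It suffices to consider small $\varepsilon$. Each condition remains true when $\eta$ or $b$ is decreased, so we may also assume these are small.

If condition 1 holds with exponent $b$, then Theorem 1(a) with $r=k^{b/2}$ gives condition 2 with exponent $b/2$.

If condition 2 holds with exponent $b$, take $s=k^{b/3}$ in Theorem 1(b). Then $r\le k^b$ for large $k$, and we get condition 1 with exponent $b/3$.

The constant-factor changes in $\varepsilon$ and $\eta$ are absorbed by the quantifiers. The agnostic case is the same, using Theorem 2. ∎

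*Proof of Corollary 5.* The lower bound follows from Theorem 2(a).

For the upper bound we use the $J$-round learner of Section 4.6. A round with parameter $s$, applied to a list of size at most $2^k$, has $r=O(s^2\log k)$. It therefore outputs a list of size at most $2^{L's^2}$, for a suitable $L'=\Theta(L(\eta)\log k)$ with $L'\ge2$. Put $T=k^a(L')^{1-a}$.

If $L'\ge k$, then $T\ge k$, and it suffices to apply Fact 7 to $\mathcal L_0$. Otherwise define $h_0=k$ and $h_j=L'(h_{j-1}/T)^2$. Then
$$\frac{L'h_j}{T^2}=\Big(\frac{L'k}{T^2}\Big)^{2^j}=\Big(\frac{L'}k\Big)^{2^j/(2^{J+1}-1)}.$$
So the $h_j$ decrease, and $h_J=T$.

In round $j$, apply Lemma 14 with size bound $2^{h_{j-1}}$ and $s=h_{j-1}/T\ge1$. The round uses $O(T)$ copies and leaves $\log|\mathcal L_j|\le h_j$. The final selection also uses $O(T)$ copies. ∎

## 5 Conclusion

At constant accuracy, a class that nearly exhausts its metric entropy in quantum examples must contain a large separated subclass close to a low-dimensional subspace. For tolerant learners, and for agnostic learners with pure inputs, low-dimensional structure decides whether a polynomial advantage over the metric entropy is possible. Several questions remain.

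- Is $Q_{\rm agn}$ equal to $L$ up to polylogarithmic factors and a constant change of scale? Our proof pays for $O(s)$ photons, each of which ranges over about $e^s$ modes. Removing this quadratic loss resembles the passage from Sanders's theorem to the polynomial Freiman–Ruzsa theorem [GGMT25].
- With perfect examples, Corollary 3 gives a necessary condition for hardness that is not sufficient. Is the one-example information bound of [AdW18], optimized over priors on the class, nearly tight in that model?
- Do the upper bounds extend to mixed input states?
- Our lower bounds use inputs that need not be quantum examples of Boolean functions. Do they survive when only the labels may be corrupted?
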